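\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\U}{\mathcal U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}

\title{A sweep-based approach for solving control constrained evolution problems with an optimal number of PDE solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We study tracking problems for parabolic and other dissipative linear evolution equations, with convex control constraints and a small regularization parameter $\gamma$. Gradient methods, ADMM and conjugate gradients on the dual problem alternate complete PDE solves with projections. We show that every deterministic method of this kind needs order $\gamma^{-1/2}$ solves per digit in the worst case. This barrier is broken by applying the projection inside the time loop of the adjoint equation and accelerating in the energy norm. The resulting method costs seven linear PDE solves per iteration and needs $O(\gamma^{-1/4}+(\tau/\gamma)^{1/2})$ iterations per digit, where $\tau$ is the time step. The bound is global and independent of the spatial mesh, the operator and the constraints. For $\gamma=0$ the objective error after $k$ iterations is $O(k^{-4}+\tau k^{-2})$. We prove matching lower bounds for all deterministic methods built from time-step solves. Finally, we show that for arbitrary linear dynamics and observations the number of sweeps is governed by the angle between past and future controls.

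\section{Introduction}
The model problem of this paper is
\begin{equation}\label{P}
\min_{u\in\mathcal C}\ \frac12\iint_Q|y-y_d|^2\,dx\,dt+\frac\gamma2\iint_Q|u|^2\,dx\,dt
\end{equation}
subject to
\begin{equation}\label{heat}
\partial_ty-\nu\Delta y+a_0(x,t)y=u\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=0 .
\end{equation}
In these formulas $Q=\Omega\times(0,T)$, $\nu,\gamma>0$, $0\le a_0\in L^\infty(Q)$ and $y_d\in L^2(Q)$. The set $\mathcal C$ consists of the controls that satisfy $a\le u\le b$ on $O\times(0,T)$, where $O\subset\Omega$, and vanish elsewhere. We write $y=Su$. The cost of a numerical method is dominated by solves with \eqref{heat} and its adjoint, and their number grows as $\gamma$ decreases. We ask how many such solves are necessary.

Without constraints, and with $O=\Omega$, a bounded number per digit suffices, thanks to the matching preconditioner of Pearson, Stoll and Wathen \cite{PSW}. With constraints one often uses ADMM, whose inexact versions for \eqref{P} are studied in \cite{GSYY,SYYY}. With the best scalar penalty, ADMM takes $O(\|S\|\gamma^{-1/2})$ iterations per digit \cite{LM,GB}. The accelerated projected gradient method has the same bound, and its error for $\gamma=0$ is $O(k^{-2})$ \cite{Nes}. Decay of the singular values of $S$ can improve such bounds (see for example \cite{KOS}), but the gain depends on the operator and is lost as $\nu\to0$.

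Semismooth Newton methods converge superlinearly near the solution \cite{HIK} and can be globalized through the dual functional \cite{Wac}. They need a new preconditioner for each active set \cite{PST}. We know of no global bound on their total work that improves on $\gamma^{-1/2}$.

Wang \cite{Wang} derived the Fenchel dual of \eqref{P} and applied to it a nonlinear conjugate gradient method and, for small $\gamma$, a semismooth Newton method. The Newton systems are preconditioned by one forward and one backward sweep in time, in which the potential $\gamma^{-1/2}$ is added wherever the control is free. The analysis there uses the positive definite symmetric part of the space-time operator. That paper closes by proposing extensions to wave and advection-diffusion equations.

We show that a nonlinear version of this sweep solves the constrained problem itself, for every dissipative equation. Let $\tau=T/N$ be the time step and put $\kappa=4T/\sqrt\gamma+2T\tau/\gamma$. Our main result (Theorems \ref{main} and \ref{lower}) is that for small $\gamma$ and $\varepsilon$ the worst-case number of time-step solves needed for relative accuracy $\varepsilon$ has the exact order
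\begin{equation}\label{order}
N\sqrt\kappa\,\ln(1/\varepsilon).
\end{equation}
When $\tau\le\sqrt\gamma$, this amounts to order $\sqrt T\,\gamma^{-1/4}$ PDE solves per digit. In contrast, methods that use only complete solves need order $T\gamma^{-1/2}$. These include the first-order methods above.

Several ingredients are known. Updating the control while marching in time is the idea of Krotov's method \cite{Kro}, and resolvents with nonsymmetric kernels are studied in \cite{BC}. Our outer loop is a form of the accelerated inexact proximal point method \cite{MS}. The closest linear analogue is SSOR with Chebyshev acceleration, which also takes a fourth root of the condition number \cite{Axe}. Its composite version in \cite{LST} permits a nonsmooth term in one block only. The accelerated cyclic method of \cite{LSD} permits such terms in all blocks, but works with Euclidean Lipschitz and convexity constants, which here give $\gamma^{-1/2}$ again. The new step is Theorem \ref{key}, which measures the residual of a sweep in the dual energy norm.

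Section 2 constructs the sweep and proves this estimate. Section 3 contains the algorithm and its convergence rates, and Section 4 the lower bounds. General dynamics and observations are treated in Section 5, and Section 6 concludes.

\medskip
\noindent\textbf{Remark.} An initial value or a source term in \eqref{heat} only changes $y_d$.

\section{The nonlinear sweep}

\subsection{Preliminaries}
Let $X$ be a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. Let $A_1,\dots,A_N$ be linear maximal monotone operators on $X$ with $(A_nv,v)\ge\lambda|v|^2$ for some $\lambda\ge0$. We equip $\U=X^N$ with the inner product $\ip uv=\tau\sum_n(u_n,v_n)$ and its norm $\|\cdot\|$. With $E_n=(I+\tau A_n)^{-1}$, the backward Euler scheme $y=Su$ and its adjoint $p=S^*q$ read
\begin{equation}\label{euler}
y_n=E_n(y_{n-1}+\tau u_n),\quad y_0=0;\qquad p_n=E_n^*(p_{n+1}+\tau q_n),\quad p_{N+1}=0 .
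\end{equation}
Given proper, convex, lower semicontinuous functions $g_n$ on $X$, we minimize
\begin{equation}\label{F}
F(u)=\frac12\|Su-y_d\|^2+\frac\gamma2\|u\|^2+g(u),\qquad g(u)=\tau\sum_ng_n(u_n).
\end{equation}
The minimizer is denoted by $\bar u$.

For the discretization in \cite{Wang}, $X$ is the finite element space with the lumped mass inner product. Then $g_n$ is the indicator of a box and its proximal map is nodewise clipping. The setting also contains advection-diffusion with a divergence-free velocity at any P\'eclet number, diffusion with arbitrary contrast, and the wave equation in first-order form with tracking in the energy norm. The $g_n$ may include sparsity terms. In Sections 2 and 3 the value $\tau=0$ stands for the undiscretized problem \eqref{P}--\eqref{heat}, with $\U=L^2(Q)$ and $g$ the indicator of $\mathcal C$.

Put $T_*=\min\{2T,1/\lambda\}$. If $1/\lambda<2T$, let $\theta\equiv1/\lambda$. Otherwise let $\theta_n=2\tau(N-n+1)$, or $\theta(t)=2(T-t)$ when $\tau=0$. Multiplication by $\theta$ is denoted by $\Theta$, so that $0\le\Theta\le T_*$. Let $R=\operatorname{diag}(\tau E_n^*)$ be the block diagonal part of $S^*$, with $R=0$ when $\tau=0$.

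\begin{lemma}\label{energy}
For every $u\in\U$,
\begin{equation}\label{three}
\ip{Su}u\ge0,\qquad \|Su\|^2\le\ip{Su}{\Theta u},\qquad \|R\Theta u\|^2\le\tau T_*\ip{R\Theta u}u .
\end{equation}
In particular $\|S\|\le T_*$ and $0\le\ip{R\Theta u}u\le\tau T_*\|u\|^2$.
\end{lemma}

\begin{proof}
Let $y=Su$. Test $y_j-y_{j-1}+\tau A_jy_j=\tau u_j$ with $y_j$ and sum over $j\le n$. This gives
\begin{equation}\label{en}
\frac12|y_n|^2+\lambda\tau\sum_{j\le n}|y_j|^2\le\tau\sum_{j\le n}(u_j,y_j).
\end{equation}
The case $n=N$ yields the first inequality, and also the second when $\theta\equiv1/\lambda$. For the other choice of $\theta$, multiply \eqref{en} by $2\tau$ and sum over $n$. For $\tau=0$ the same argument applies to the energy inequality of \eqref{heat}.

Monotonicity of $A_n$ gives $|E_nv|^2\le(E_nv,v)$. This is equivalent to $\|2E_n-I\|\le1$, so it also holds for $E_n^*$. Multiplying by $\tau^2\theta_n^2$ and using $\theta_n\le T_*$ proves the third inequality.
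\end{proof}

We write $\|v\|_B^2=\ip{Bv}v$ and introduce
\[
H=\gamma I+S^*S,\qquad W=\tfrac12(\sqrt\gamma I+S)^*(\sqrt\gamma I+S).
\]
Since $0\le2\sqrt\gamma\ip{Sv}v\le\|v\|_H^2$, we have the matching estimate of \cite{PSW},
\begin{equation}\label{match}
\tfrac12H\le W\le H .
\end{equation}
The Hessian of the quadratic part of $F$ is $H$. Hence
\begin{equation}\label{sc}
F(w)\ge F(u)+\ip s{w-u}+\tfrac12\|w-u\|_H^2\qquad\text{for all }w\in\U,\ s\in\partial F(u).
\end{equation}

\subsection{Derivation of the sweep}
A proximal gradient step replaces $S^*S$ by a multiple of the identity. We replace it by a triangular operator instead. Set
\begin{equation}\label{par}
\beta=T_*(\sqrt\gamma+\tau),\qquad \kappa=\frac{2T_*}{\sqrt\gamma}+\frac{T_*\tau}\gamma,\qquad M=\beta I+(S^*-R)\Theta .
\end{equation}
The \emph{sweep from} $z\in\U$ is the solution $u$ of
\begin{equation}\label{sweep}
\xi:=S^*(y_d-Sz)+M(z-u)\in\gamma u+\partial g(u).
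\end{equation}
To compute it, let $p=S^*\big(y_d-Sz+\Theta(z-u)\big)$. For $\tau=0$, \eqref{sweep} says that
\[
-\partial_tp-\nu\Delta p+a_0p+\theta u=y_d-Sz+\theta z,\qquad p(T)=0,\qquad u=\operatorname{Pr}_{\mathcal C}\Big(\frac{p+\beta z}{\gamma+\beta}\Big),
\]
where $\operatorname{Pr}_{\mathcal C}$ is the projection onto $\mathcal C$. This is a single semilinear backward equation. Its linearization has the extra potential $\theta/(\gamma+\beta)$, of order $\gamma^{-1/2}$, on the set where the control is free. It is thus a nonlinear counterpart of one factor of the preconditioner in \cite{Wang}.

For $\tau>0$ the operator $S^*-R$ is strictly upper triangular, so no nonlinear equation has to be solved. Put $\tilde p=p-R\Theta(z-u)$, so that $\xi=\tilde p+\beta(z-u)$. Starting from $p_{N+1}=0$, compute for $n=N,\dots,1$
\begin{equation}\label{explicit}
\left\{\begin{aligned}
\tilde p_n&=E_n^*\big(p_{n+1}+\tau(y_d-Sz)_n\big),\\
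u_n&=\prox_{g_n/(\gamma+\beta)}\Big(\frac{\tilde p_n+\beta z_n}{\gamma+\beta}\Big),\\
p_n&=\tilde p_n+\tau\theta_nE_n^*(z_n-u_n).
\end{aligned}\right.
\end{equation}

\subsection{The residual estimate}
In the norm of $\U$, the term $S^*\Theta$ of $M$ is much larger than $\beta$. However, its values lie in the range of $S^*$, where the dual energy norm does not grow as $\gamma\to0$. The next theorem exploits this.

\begin{theorem}\label{key}
For every $z\in\U$ the inclusion \eqref{sweep} has a unique solution $u$. The vector $s=S^*(Su-y_d)+\xi$ belongs to $\partial F(u)$ and satisfies
\begin{equation}\label{cut}
\|s\|_{H^{-1}}^2\le\kappa\,\ip s{z-u}.
\end{equation}
\end{theorem}

\begin{proof}
For $\delta\in\U$ write
\[
(M-S^*S)\delta=s_1+S^*s_2,\qquad s_1=\beta\delta-R\Theta\delta,\qquad s_2=\Theta\delta-S\delta .
\]
Lemma \ref{energy} gives $\ip{s_2}{S\delta}\ge0$, and therefore
\begin{equation}\label{coer}
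\ip{(M-S^*S)\delta}\delta\ge\ip{s_1}\delta\ge(\beta-\tau T_*)\|\delta\|^2=T_*\sqrt\gamma\,\|\delta\|^2 .
\end{equation}
Thus $M$ is bounded and coercive. Hence $M+\gamma I+\partial g$ is maximal and strongly monotone, and \eqref{sweep} is uniquely solvable.

Now take $\delta=z-u$. By \eqref{sweep}, $s\in\partial F(u)$ and $s=s_1+S^*s_2$. The last inequality in \eqref{three} and $\tau T_*\le\beta$ give
\[
\|s_1\|^2=\beta^2\|\delta\|^2-2\beta\ip{R\Theta\delta}\delta+\|R\Theta\delta\|^2\le\beta\ip{s_1}\delta .
\]
The second inequality in \eqref{three} and \eqref{coer} give
\[
\|s_2\|^2=\|\Theta\delta\|^2-2\ip{\Theta\delta}{S\delta}+\|S\delta\|^2\le T_*^2\|\delta\|^2\le\frac{T_*}{\sqrt\gamma}\ip{s_1}\delta .
\]
For all $w$ we have $\ip sw=\ip{s_1}w+\ip{s_2}{Sw}\le(\gamma^{-1}\|s_1\|^2+\|s_2\|^2)^{1/2}\|w\|_H$. Consequently
\[
\|s\|_{H^{-1}}^2\le\Big(\frac\beta\gamma+\frac{T_*}{\sqrt\gamma}\Big)\ip{s_1}\delta\le\kappa\ip s\delta .\qedhere
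\]
\end{proof}

\section{Accelerated Algorithm Design}

\subsection{Framework and convergence}
Put $\alpha=\kappa^{-1/2}$ and consider the following iteration.
\begin{enumerate}
\item[\textbf{(a)}] Choose $u^0$ with $g(u^0)<\infty$, and set $v^0=u^0$ and $k=0$.
\item[\textbf{(b)}] Set $z^k=(u^k+\alpha v^k)/(1+\alpha)$.
\item[\textbf{(c)}] Let $u^{k+1}$ be the sweep from $z^k$, and let $s^k$ be the subgradient of Theorem \ref{key}.
\item[\textbf{(d)}] Set $v^{k+1}=\big(v^k+\alpha(u^{k+1}-W^{-1}s^k)\big)/(1+\alpha)$, increase $k$ and go to \textbf{(b)}.
\end{enumerate}
A convenient starting point is one proximal gradient step from zero,
\begin{equation}\label{start}
u^0=\prox_{g/(\gamma+T_*^2)}\Big(\frac{S^*y_d}{\gamma+T_*^2}\Big).
\end{equation}
It minimizes $F(u)+\frac12T_*^2\|u\|^2-\frac12\|Su\|^2$, which majorizes $F$. Hence
\begin{equation}\label{start2}
F(u^0)\le F(w)+\tfrac12T_*^2\|w\|^2\qquad\text{for all }w\in\U .
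\end{equation}

\begin{theorem}\label{main}
For every $k\ge0$,
\begin{equation}\label{rate}
\tfrac12\|u^k-\bar u\|_H^2\le F(u^k)-F(\bar u)\le2\,(1+\kappa^{-1/2})^{-k}\big(F(u^0)-F(\bar u)\big).
\end{equation}
With the starting point \eqref{start}, we have $\|u^k-\bar u\|\le\varepsilon\|\bar u\|$ whenever $k\ge2(1+\sqrt\kappa)\ln(\kappa/\varepsilon)$.
\end{theorem}

\begin{proof}
Let $\mathcal E_k=F(u^k)-F(\bar u)+\frac12\|v^k-\bar u\|_W^2$, and abbreviate $u^+=u^{k+1}$ and $s=s^k$. The point $v^{k+1}$ minimizes
\[
\Psi(w)=\tfrac12\|w-v^k\|_W^2+\alpha\ip s{w-u^+}+\tfrac\alpha2\|w-u^+\|_W^2 .
\]
By \eqref{sc} and $W\le H$,
\[
\min\Psi+\tfrac{1+\alpha}2\|v^{k+1}-\bar u\|_W^2=\Psi(\bar u)\le\tfrac12\|v^k-\bar u\|_W^2-\alpha\big(F(u^+)-F(\bar u)\big).
\]
Dropping the last term of $\Psi$ shows that $\min\Psi\ge\alpha\ip s{v^k-u^+}-\frac{\alpha^2}2\|s\|_{W^{-1}}^2$. Convexity gives $F(u^+)\le F(u^k)-\ip s{u^k-u^+}$. Combining the three inequalities and using \textbf{(b)}, we obtain
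\[
(1+\alpha)\mathcal E_{k+1}\le\mathcal E_k-(1+\alpha)\ip s{z^k-u^+}+\tfrac{\alpha^2}2\|s\|_{W^{-1}}^2 .
\]
By \eqref{match} and \eqref{cut}, the last term is at most $\alpha^2\|s\|_{H^{-1}}^2\le\ip s{z^k-u^+}$. Hence $(1+\alpha)\mathcal E_{k+1}\le\mathcal E_k$. Inequality \eqref{sc} at $\bar u$ gives both the left side of \eqref{rate} and $\mathcal E_0\le2(F(u^0)-F(\bar u))$. This proves \eqref{rate}.

Finally, \eqref{start2} and $2T_*^2/\gamma\le\kappa^2$ give $\|u^k-\bar u\|^2\le\kappa^2(1+\alpha)^{-k}\|\bar u\|^2$. The last claim follows because $\ln(1+\alpha)\ge1/(1+\sqrt\kappa)$.
\end{proof}

\subsection{Implementation}
The operator $W^{-1}=2(\sqrt\gamma I+S)^{-1}(\sqrt\gamma I+S^*)^{-1}$ costs two linear PDE solves. Indeed $(\sqrt\gamma I+S)^{-1}q=(q-y)/\sqrt\gamma$, where $y$ solves the state equation with $A_n+\gamma^{-1/2}I$ in place of $A_n$ and with source $q/\sqrt\gamma$. The other factor is the adjoint of this one. By \eqref{match} and \eqref{sc}, the computable number $\frac12\ip{s^k}{W^{-1}s^k}$ bounds $F(u^{k+1})-F(\bar u)$. For $\tau>0$ this leads to Algorithm 1.

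\begin{algorithm}[htb]
\caption{Accelerated sweep}
\textbf{Step 1:} Take $\beta,\kappa$ from \eqref{par}, set $\alpha=\kappa^{-1/2}$, and initialize $u=v$ by \eqref{start}.\\
\textbf{Step 2:} Set $z=(u+\alpha v)/(1+\alpha)$ and compute $Sz$.\\
\textbf{Step 3:} Compute $\tilde p$ and the new $u$ by \eqref{explicit}.\\
\textbf{Step 4:} Compute $s=S^*(Su-y_d)+\tilde p+\beta(z-u)$ and $w=W^{-1}s$.\\
\textbf{Step 5:} If $\ip sw\le2\,tol$, return $u$. Otherwise replace $v$ by $(v+\alpha(u-w))/(1+\alpha)$ and go to Step 2.
\end{algorithm}

One iteration uses $7N$ linear time-step solves, $N$ proximal maps and a fixed number of stored space-time vectors. None of the linear systems depends on an active set.

\medskip
\noindent\textbf{Remark.} For $\tau>0$ one may also take $R=0$ and omit $\tau$ in \eqref{par}. The proofs are unchanged and give $\kappa=2T_*/\sqrt\gamma$ for every step size. Each time step of the sweep is then a monotone nonlinear stationary problem.

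\subsection{The unregularized problem}
Write $F_\gamma$ and $\kappa(\gamma)$ to display the dependence on $\gamma$. To minimize $F_0$ we use a standard continuation, as in \cite{AH}. Let $\gamma_j=2^{-j}T_*^2$, and let $\hat u^0$ be the point \eqref{start} for $\gamma_0$. For $j\ge1$, obtain $\hat u^j$ by applying $\lceil2(1+\sqrt{\kappa(\gamma_j)})\rceil$ iterations of \textbf{(a)}--\textbf{(d)} to $F_{\gamma_j}$, starting at $\hat u^{j-1}$.

\begin{theorem}\label{zero}
Let $\bar u$ be a minimizer of $F_0$, and let $k$ be the total number of iterations used to compute $\hat u^j$, $j\ge1$. With an absolute constant $C$,
\[
F_0(\hat u^j)-F_0(\bar u)\le C\Big(\frac{T_*^2}{k^4}+\frac{T_*\tau}{k^2}\Big)\|\bar u\|^2 .
\]
\end{theorem}

\begin{proof}
Put $\epsilon_j=F_{\gamma_j}(\hat u^j)-F_0(\bar u)$. We claim that $\epsilon_j\le\gamma_j\|\bar u\|^2$. For $j=0$ this is \eqref{start2}. By \eqref{rate}, stage $j$ multiplies the optimality gap of $F_{\gamma_j}$ by at most $2e^{-2}<\frac13$. Since $F_{\gamma_j}\le F_{\gamma_{j-1}}$, induction gives
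\[
\epsilon_j\le\tfrac13\epsilon_{j-1}+\tfrac23\big(\min F_{\gamma_j}-F_0(\bar u)\big)\le\tfrac23\gamma_j\|\bar u\|^2+\tfrac13\gamma_j\|\bar u\|^2 .
\]
This proves the claim. Next, $\kappa(\gamma_j)=2^{1+j/2}+2^j\tau/T_*$. Summing geometric series gives $k\le C'(2^{j/4}+2^{j/2}\sqrt{\tau/T_*})$. Therefore $2^{-j}\le C(k^{-4}+k^{-2}\tau/T_*)$, and the theorem follows from $F_0\le F_{\gamma_j}$.
\end{proof}

\section{Lower Complexity Bounds}

\subsection{The model of computation}
In this section $\tau>0$, $\lambda=0$, $T_*=2T$ and $X=\ell^2$. Fix an infinite set $O$ of coordinates with infinite complement. Let each $g_n$ be the indicator of the box
\[
\{v:\ |v_i|\le1\text{ for }i\in O,\ \ v_i=0\text{ for }i\notin O\}.
\]
An algorithm knows $T,N,\gamma,O$ and $y_d$, and may perform any deterministic computation. It learns about the $A_n$ only through calls, of which we distinguish two kinds.
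\begin{itemize}
\item A \emph{step call} chooses $n$, $\sigma>0$ and $v\in X$. It returns $A_nv$ or $(\sigma I+A_n)^{-1}v$, or the same with $A_n^*$. The indices $n$ may come in any order.
\item A \emph{complete call} chooses $v\in\U$ and returns $Sv$ or $S^*v$, possibly after adding a nonnegative multiple of $I$ to all $A_n$. It may instead return $(\sigma I+S^*S)^{-1}v$, which is the solution of an unconstrained control problem.
\end{itemize}
Algorithm 1 makes $7N$ step calls per iteration. Accelerated projected gradients, ADMM with exact subproblem solves, and the dual conjugate gradient method of \cite{Wang} need only complete calls. For $\mu>1$ put $r(\mu)=(\sqrt\mu-1)/(\sqrt\mu+1)$.

\begin{theorem}\label{lower}
Let $T\ge12\sqrt\gamma$. For every algorithm that makes at most $K$ calls, all of one kind, there are bounded symmetric operators $A_n\ge0$ and a target $y_d$ such that $\bar u\neq0$ and the output $u$ satisfies
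\begin{align}
\|u-\bar u\|&\ge r(\kappa/24)^{4K/N+1}\,\|\bar u\|&&\text{for step calls},\label{lb1}\\
\|u-\bar u\|&\ge r\big(T^2/(6\gamma)\big)^{K+1}\,\|\bar u\|&&\text{for complete calls}.\label{lb2}
\end{align}
\end{theorem}

Here $\kappa\ge48$, and $\ln(1/r(\mu))\le2/(\sqrt\mu-1)$. So for $\varepsilon\le\kappa^{-2}$, Theorem \ref{main} and \eqref{lb1} show that the optimal number of step calls is \eqref{order}, up to absolute constants. By \eqref{lb2}, a method with complete calls needs order $T\gamma^{-1/2}\ln(1/\varepsilon)$ of them.

The proof uses the tridiagonal example and the resisting oracle of Nemirovski and Nesterov \cite{Nem,Nes}. The point is to hide one such example, with condition number of order $\kappa$, in each of $N/4$ time steps.

\subsection{Construction of the hard problems}
Let $Y=Y'\oplus Y''$ be an orthogonal sum of two infinite-dimensional Hilbert spaces. Take orthonormal sequences $(e_j)_{j\ge0}$ in $Y'$ and $(f_j)_{j\ge0}$ in $Y''$. The vectors
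\[
w_j=\tfrac12(e_{j-1}+f_{j-1}-e_j+f_j),\qquad j\ge1,
\]
are orthonormal. Let $P$ be the orthogonal projection onto their closed span.

For $\Lambda\in[0,\infty)^N$, let $S_\Lambda$ be the invertible $N\times N$ matrix that \eqref{euler} defines when $X=\mathbb R$ and $A_n=\Lambda_n$. Put $H_\Lambda=\gamma I+S_\Lambda^*S_\Lambda$. On $Y$ we take $A_n=\Lambda_n(I-P)$, so that
\begin{equation}\label{split}
S=S_\Lambda\otimes(I-P)+S_0\otimes P .
\end{equation}

\begin{lemma}\label{chain}
Suppose that $\mu=\max_{\phi\ne0}\ip{H_0\phi}\phi/\ip{H_\Lambda\phi}\phi>1$, and let $\phi\in\mathbb R^N$ be any maximizer. There is $\psi\in\mathbb R^N$, independent of the two sequences, with the following property. For $y_d=\psi\otimes(e_0-f_0)$, the minimizer of $\frac12\|Su-y_d\|^2+\frac\gamma2\|u\|^2$ over $(Y')^N$ is
\[
\bar u=\phi\otimes x,\qquad x=\sum_{j\ge0}r(\mu)^je_j .
\]
\end{lemma}

\begin{proof}
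Let $\Pi$ be the projection onto $Y'$, and put $B=\Pi P\Pi$ and $r=r(\mu)$. By \eqref{split} the optimality condition is
\[
\big(H_\Lambda\otimes(I-B)+H_0\otimes B\big)\bar u=(I\otimes\Pi)S^*y_d .
\]
Since $P(e_0-f_0)=0$, the right side is $S_\Lambda^*\psi\otimes e_0$. Since $H_0\phi=\mu H_\Lambda\phi$, the left side is $H_\Lambda\phi\otimes(x+(\mu-1)Bx)$. Now
\[
Bx=\tfrac14\sum_{j\ge1}(r^{j-1}-r^j)(e_{j-1}-e_j).
\]
For $j\ge1$ the coefficient of $e_j$ in this sum is $-r^j(1-r)^2/(4r)=-r^j/(\mu-1)$. Thus $x+(\mu-1)Bx=c_0e_0$, with $c_0$ depending only on $\mu$. Take $\psi=c_0(S_\Lambda^*)^{-1}H_\Lambda\phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
\emph{The adversary.} Fix $e_0$ and $f_0$, and hence $y_d$. Suppose that a procedure works in rounds, and in each round submits finitely many vectors $v$ and receives the $Pv$. In round $i$, choose $e_i\in Y'$ and $f_i\in Y''$ orthogonal to their predecessors and to all vectors submitted so far. All later choices will also be orthogonal to these vectors. So the answer $Pv=\sum_{j\le i}(v,w_j)w_j$ is already determined.

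If the procedure stops after $k$ rounds with output $u\in Y^N$, choose the remaining $e_j,f_j$ orthogonal also to $u_1,\dots,u_N$. The completed sequences are consistent with all answers, and Lemma \ref{chain} gives
\begin{equation}\label{tail}
\|u-\bar u\|^2\ge\|\phi\|^2\sum_{j>k}r(\mu)^{2j}=r(\mu)^{2k+2}\|\bar u\|^2 .
\end{equation}
In both cases below we scale the target so that $\|\bar u\|^2\le\tau$. Then $|\bar u_n|\le1$, so $\bar u$ lies in the box and solves the constrained problem.

\emph{Complete calls.} Take $Y=X$, $Y'=\ell^2(O)$ and $\Lambda_n=\gamma^{-1/2}$ for all $n$. By \eqref{split}, the answer to a complete call is determined by $Pv_1,\dots,Pv_N$, so each call is one round. Lemma \ref{energy} gives $\|S_\Lambda\|\le\sqrt\gamma$, and hence $H_\Lambda\le2\gamma I$. For a constant vector $\zeta$ we have $\|S_0\zeta\|^2\ge T^2\|\zeta\|^2/3$. Thus $\mu\ge T^2/(6\gamma)$, and \eqref{tail} proves \eqref{lb2}.

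\emph{Step calls.} Let $\mathcal I=\{m:\lceil N/4\rceil\le m\le\lfloor N/2\rfloor+1\}$, so that $|\mathcal I|\ge N/4$. Split both $O$ and its complement into $|\mathcal I|$ infinite parts. This writes $X$ as an orthogonal sum of spaces $Y_m=Y_m'\oplus Y_m''$, $m\in\mathcal I$, with $Y_m'\subset\ell^2(O)$. On $Y_m$ use the construction above with $\Lambda_m$ large and $\Lambda_n=0$ for $n\ne m$. Denote the corresponding $\mu$ by $\mu_m$.

To estimate $\mu_m$, let $l=\lceil\sqrt\gamma/\tau\rceil$, which is at most $m$. Let $\zeta\in\mathbb R^N$ be the indicator of $\{m-l+1,\dots,m\}$. The state $S_0\zeta$ equals $l\tau$ for $n\ge m$, so $\ip{H_0\zeta}\zeta\ge\frac T2(l\tau)^2$. The state $S_\Lambda\zeta$ has $l-1$ nonzero entries before step $m$, each at most $(l-1)\tau<\sqrt\gamma$. From step $m$ on it equals $l\tau/(1+\tau\Lambda_m)$. For large $\Lambda_m$ we therefore have $\ip{H_\Lambda\zeta}\zeta\le2\gamma l\tau$, and
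\[
\mu_m\ge\frac{Tl\tau}{4\gamma}\ge\frac{T\max\{\sqrt\gamma,\tau\}}{4\gamma}\ge\frac\kappa{24}.
\]

The problem decouples over the $Y_m$. Scale the components of $\bar u$ to have equal norms, and run one adversary on each $Y_m$. A step call with index $n$ involves the projection on $Y_m$ only if $n=m$. Let $k_m$ be the number of calls with index $m$, and put $r=r(\kappa/24)$. By \eqref{tail} and the convexity of $t\mapsto r^{2t}$,
\[
\frac{\|u-\bar u\|^2}{\|\bar u\|^2}\ge\frac1{|\mathcal I|}\sum_{m\in\mathcal I}r^{2k_m+2}\ge r^{8K/N+2}.\qedhere
\]
\end{proof}

\noindent\textbf{Remark.} Theorem \ref{zero} is optimal as well. Given $k\ge1$, choose $\gamma$ with $\kappa(\gamma)=336k^2$ and absorb $\frac\gamma2|\cdot|^2$ into $g_n$. Then $T\ge12\sqrt\gamma$, and $\gamma$ is at least a constant multiple of $T^2k^{-4}+T\tau k^{-2}$. By \eqref{lb1}, the objective error after $kN$ step calls can be at least $\frac\gamma2r(14k^2)^{8k+2}\|\bar u\|^2$. The factor $r(14k^2)^{8k+2}$ is bounded away from zero.

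\section{General Dynamics and Observations}

\subsection{The angle between past and future}
Let $N\ge2$, and let $H$ now be any bounded, symmetric, coercive operator on $\U$. Consider
\begin{equation}\label{gen}
\min_u\ \tfrac12\ip{Hu}u-\ip hu+g(u),
\end{equation}
with $g$ as in \eqref{F}. This covers arbitrary linear dynamics with partial or terminal observation. In this section linear algebra with $H$ is not counted. We count only the passes through $g_1,\dots,g_N$ in temporal order.

Let $\U_m^-$ and $\U_m^+$ consist of the controls supported in $n\le m$ and in $n>m$. Let $\Pi_m$ be the truncation onto $\U_m^-$. Define
\[
\rho=\max_{1\le m<N}\ \sup_{v\in\U_m^-,\,w\in\U_m^+}\frac{\ip{Hv}w}{\|v\|_H\|w\|_H},\qquad c=\frac1{\sqrt{1-\rho^2}},\qquad q=\sqrt{\frac{c-1}{c+1}} .
\]
The norm of a projection is the reciprocal sine of the angle between its range and its kernel. Hence $c=\max_m\|\Pi_m\|_H<\infty$.

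The next lemma is a discrete operator analogue of the Helson--Szeg\H o theorem \cite{HS}. It rests on Arveson's distance formula \cite{Arv}: for a bounded operator $K$ on $\U$, the minimum of $\|K-Z\|$ over block upper triangular $Z$ is attained and equals $\max_m\|(I-\Pi_m)K\Pi_m\|$. The real case follows from the complex one by taking real parts.

\begin{lemma}\label{arv}
There is a block upper triangular $M$ such that $\hat M=H^{-1/2}MH^{-1/2}$ satisfies $\|\hat M-cI\|\le c\rho$.
\end{lemma}

\begin{proof}
Block Cholesky factorization in the two orders gives $H=U^*U=L^*L$, where $U^{\pm1}$ are upper and $L^{\pm1}$ are lower triangular. Put $K=L^{-*}HU^{-1}$, so that $\ip{Kv}w=\ip{HU^{-1}v}{L^{-1}w}$. The map $U^{-1}$ sends $\U_m^-$ onto itself, and $L^{-1}$ sends $\U_m^+$ onto itself. Both are isometries from $\|\cdot\|$ to $\|\cdot\|_H$. Hence $\max_m\|(I-\Pi_m)K\Pi_m\|=\rho$.

Choose an upper triangular $Z$ with $\|K-Z\|=\rho$, and set $M=cL^*ZU$. Then $\hat M-cI=c\,(LH^{-1/2})^*(Z-K)(UH^{-1/2})$, and the two outer factors are orthogonal operators.
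\end{proof}

\subsection{The optimal number of sweeps}
The operator $M$ of Lemma \ref{arv} is coercive. Starting from $v^0=0$, we use it as a nonsymmetric penalty in the Peaceman--Rachford method:
\begin{equation}\label{PR}
\left\{\begin{aligned}
Mu^k+\xi^k&=(M-H)v^{k-1}+h,\qquad \xi^k\in\partial g(u^k),\\
(M^*+H)v^k&=M^*u^k-\xi^k+h .
\end{aligned}\right.
\end{equation}
The first line is one backward pass, whose $n$th step involves only $g_n$. If $H=\mathsf H\otimes I$ for an $N\times N$ matrix $\mathsf H$, then $M$ can be taken of the same form, and each step is a single proximal map.

\begin{theorem}\label{angle}
\emph{(i)} For all $h$ and $g$, the iteration \eqref{PR} satisfies
\[
\|v^k-\bar u\|_H\le\sqrt{(c+1)/2}\;q^k\,\|\bar u\|_H .
\]
\emph{(ii)} Let $X=\ell^2$, $H=\mathsf H\otimes I$ and $\rho>0$. Consider a deterministic method that knows $H$ and $h$ and accesses the $g_n$ through finitely many proximal maps. Suppose these calls form $k$ passes, each monotone in $n$. Then there are $h$ and $g$ such that $\bar u\ne0$ and the output $u$ satisfies
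\[
\|u-\bar u\|_H\ge(c+1)^{-1/2}q^{2k}\,\|\bar u\|_H .
\]
\end{theorem}

\begin{proof}
Part (ii) is proved in the Appendix. For (i), let $\Sigma=M+M^*$ and $\|\cdot\|_*=\|\cdot\|_{\Sigma^{-1}}$. The vectors $Mu+\xi$ and $M^*u-\xi$ add up to $\Sigma u$, so
\begin{equation}\label{wave}
\|Mu+\xi\|_*^2-\|M^*u-\xi\|_*^2=2\ip u\xi .
\end{equation}
This is the power wave identity of circuit theory \cite{Kur}.

Put $\hat\Sigma=\hat M+\hat M^*$. Since $c^2\rho^2=c^2-1$, Lemma \ref{arv} gives $\hat M^*\hat M+I\le c\hat\Sigma$. Equivalently, $\|(\hat M+I)\hat\Sigma^{-1/2}\|^2\le c+1$. Passing to the adjoint, we get $\|(M^*+H)v\|_*^2\le(c+1)\|v\|_H^2$ for all $v$. Then \eqref{wave} with $u=v$ and $\xi=-Hv$ yields
\begin{equation}\label{contr}
\|(M-H)v\|_*^2=\|(M^*+H)v\|_*^2-2\|v\|_H^2\le q^2\|(M^*+H)v\|_*^2 .
\end{equation}

Subtract from \eqref{PR} its fixed point $u=v=\bar u$, $\xi=h-H\bar u$, and put $d_k=\|(M^*+H)(v^k-\bar u)\|_*$. Monotonicity of $\partial g$, together with \eqref{wave} and \eqref{contr}, gives
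\[
d_k\le\|(M-H)(v^{k-1}-\bar u)\|_*\le q\,d_{k-1}.
\]
By the equality in \eqref{contr}, $2\|v^k-\bar u\|_H^2\le d_k^2\le q^{2k}(c+1)\|\bar u\|_H^2$.
\end{proof}

In the setting of (ii), the optimal number of passes as $\varepsilon\to0$ is therefore $\ln(1/\varepsilon)/\ln(1/q)$ to within a factor of two, whatever $N$ is. For large $c$ this is about $c\ln(1/\varepsilon)$.

\medskip
\noindent\textbf{Remark.} Theorem \ref{angle} explains the exponent $1/4$. For problem \eqref{F} and $y=Su$, inequality \eqref{en} gives $|y_m|^2\le2\|u\|\|y\|\le\gamma^{-1/2}\|u\|_H^2$. The state $S\Pi_mu$ equals $y$ up to step $m$ and is bounded by $|y_m|$ afterwards. Hence $c^2\le1+T/\sqrt\gamma$.

The theorem also shows that distributed observation cannot be dropped. Take $A_n=0$, $N$ even, and the terminal cost $\|u\|_H^2=\gamma\|u\|^2+|y_N|^2$. A control that is constant except for a change of sign at $T/2$ gives $c^2\ge T/(4\gamma)$. So order $\gamma^{-1/2}$ passes per digit are then necessary.

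\section{Conclusions}
We determined, up to absolute constants, how many time-step solves are needed for control constrained tracking problems governed by dissipative linear evolution equations. When the time step resolves $\sqrt\gamma$, the answer is order $\gamma^{-1/4}$ PDE solves per digit, against $\gamma^{-1/2}$ for methods that keep the solves and the projection separate. The bound is attained by an explicit algorithm that needs no active sets, line search or nondegeneracy assumption.

The lower bounds concern deterministic methods that treat the spatial operator as a black box. They do not exclude faster methods that use the spatial structure of a particular equation. We have not carried out numerical experiments. For observations not covered by Section 2, such as tracking only the displacement of a wave, it remains open whether an operator like that of Lemma \ref{arv} can be applied at the cost of a few PDE solves.

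\section*{Appendix}
We prove Theorem \ref{angle}(ii) by a two-party argument in the style of \cite{AS}.

\begin{proof}
The operators $H$ and $\mathsf H$ have the same value of $\rho$. Let $m$ attain it. Choose $\phi^-,\phi^+\in\mathbb R^N$, supported in $n\le m$ and in $n>m$, with unit $\mathsf H$-norm and $\ip{\mathsf H\phi^-}{\phi^+}=-\rho$. By extremality, $\phi^++\rho\phi^-$ is $\mathsf H$-orthogonal to all vectors supported in $n\le m$. Likewise $\phi^-+\rho\phi^+$ is $\mathsf H$-orthogonal to all vectors supported in $n>m$.

Let $(e_j)_{j\ge0}$ be orthonormal in $X$, and put $w_j=(e_{j-1}+e_j)/\sqrt2$ for $j\ge1$. Let $V^-$ and $V^+$ be the closed spans of the $w_j$ with odd and with even $j$. Take $g_n$ to be the indicator of $V^-$ for $n\le m$ and of $V^+$ for $n>m$. Put $\phi_j=\phi^-$ for odd $j$ and $\phi_j=\phi^+$ for even $j$. We claim that
\[
\bar u=\sum_{j\ge1}q^j\,\phi_j\otimes w_j\qquad\text{solves \eqref{gen} for}\qquad h=\frac\rho{\sqrt2}\,\mathsf H\phi^-\otimes e_0 .
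\]
The feasible subspace is spanned by the vectors $\zeta\otimes w_j$ with $\zeta$ supported on the same side of $m$ as $\phi_j$. For $j\ge2$,
\[
\ip{H\bar u}{\zeta\otimes w_j}=\ip{\mathsf H\phi_j}\zeta\Big(q^j-\frac\rho2(q^{j-1}+q^{j+1})\Big)=0,
\]
because $\rho(1+q^2)=2q$. For $j=1$ the term $q^{j-1}$ is absent, and the value is $\frac\rho2\ip{\mathsf H\phi^-}\zeta$. In both cases the value equals $\ip h{\zeta\otimes w_j}$, which proves the claim.

The calls of the method form at most $2k$ runs, each consisting of projections onto only one of $V^-$ and $V^+$. Fix $e_0$ in advance. Suppose that $e_0,\dots,e_j$ have been fixed and a run begins on the subspace whose spanning set contains $w_{j+1}$. Then fix $e_{j+1}$, orthogonal to its predecessors and to all vectors submitted so far. A run on the other subspace needs no new vector. In either case, every spanning vector of the queried subspace involves only fixed vectors or only vectors that will be chosen orthogonal to the queries. So all answers in the run are determined.

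At the end, choose the remaining $e_j$ orthogonal to all queries and to $u_1,\dots,u_N$. These include all $e_j$ with $j>2k$. The component of $\bar u$ along $e_0$ has squared $\mathsf H$-norm $q^2/2$. For $j\ge1$ its component along $e_j$ is $q^j(\phi_j+q\phi_{j+1})/\sqrt2$, with squared $\mathsf H$-norm
\[
\tfrac12q^{2j}(1+q^2-2q\rho)=\frac{q^{2j}(1-q^2)}{2c}.
\]
Hence $\|\bar u\|_H^2=q^2(c+1)/(2c)$ and $\|u-\bar u\|_H^2\ge q^{4k+2}/(2c)$. Dividing gives the assertion.
\end{proof}

\end{document}
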